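\documentclass[a4paper,12pt]{article}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\mB}{\mathbf B}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mU}{\mathbf U}
\newcommand{\mV}{\mathbf V}
\newcommand{\mX}{\mathbf X}
\newcommand{\hP}{\widehat{\mathbf P}}
\newcommand{\hV}{\widehat{\mathbf V}_K}
\newcommand{\hL}{\widehat{\bm\Lambda}_K}
\newcommand{\hPi}{\widehat{\bm\Pi}}
\newcommand{\hth}{\hat{\bm\theta}}

\begin{document}

\title{\large\textsc{A Short Proof of the Oracle Inequality \\
for Principal Component Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
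\maketitle

\begin{abstract}
This paper gives a short and elementary proof of the oracle inequality of Brownlees,
Gu\dh mundsson and Wang for principal component regression with sub-Gaussian, dependent data.
The argument combines one matrix identity with one concentration inequality, and we prove both.
It covers every signal strength and growth rate allowed by the original theorem.
It also yields a sharper bound, under milder restrictions on the dimensions.
\end{abstract}

\section{Introduction}

Principal component regression (PCR) forecasts a target variable by least squares after
the predictors have been reduced to their leading principal components.
\citet{BGW}, henceforth BGW, proved a nonasymptotic guarantee for these forecasts.
Their result allows for serial dependence, does not require a correctly specified linear model,
and lets the leading eigenvalues of the predictor covariance matrix grow sublinearly in the dimension.
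The purpose of this paper is to give a simpler proof of that result, their Theorem 1.

The procedure is as follows.
Consider a stationary, zero-mean process $\{(Y_t,\bm X_t')'\}$ in $\mathbb R\times\mathbb R^p$,
of which we observe the stretch $\mathcal D_T$ with $t=1,\ldots,T$.
All data matrices in this paper are divided by $\sqrt T$, so that
$\bm Y=T^{-1/2}(Y_1,\ldots,Y_T)'$ and $\mX=T^{-1/2}(\bm X_1,\ldots,\bm X_T)'$.
Collect the $K$ largest eigenvalues of $\mX'\mX$ in
$\hL=\operatorname{diag}(\hat\lambda_1,\ldots,\hat\lambda_K)$,
and corresponding orthonormal eigenvectors in $\hV$.
Regressing $\bm Y$ on the sample principal components $\hP=\mX\hV\hL^{-1/2}$
produces the forecast $\hth'\bm X_{T+1}$, where
\begin{equation}\label{eq:pcr}
    \hth=\mM\bm Y, \qquad \mM=\hV\hL^{-1/2}\hP'.
\end{equation}
Thus $\hth$ minimizes the empirical risk over the span of $\hV$.
Its conditional risk,\footnote{BGW index the same forecast by its coefficient
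$\hat{\bm\vartheta}$ on the principal components, and write $R(\hat{\bm\vartheta})$ for our $R(\hth)$.}
and the risk of the best linear rule, are
\[
    R(\hth)=\E\big[(Y_{T+1}-\hth'\bm X_{T+1})^2\mid\mathcal D_T\big],
    \qquad
    R^*=\min_{\bm\theta\in\mathbb R^p}\E\big[(Y_t-\bm\theta'\bm X_t)^2\big].
\]
The oracle inequality bounds $R(\hth)-R^*$ with high probability.

The proof in BGW, which is the only one we know of, runs through seventeen lemmas and propositions.
It aligns the sample and population components with an approximate rotation,
splits the excess risk into four terms,
and controls the in-sample and out-of-sample errors of the components separately.
Its probabilistic part invokes two exponential inequalities for mixing sequences,
due to Bosq and to Liebscher, along with a truncation argument and Davydov's covariance inequality.

The proof below consists of one lemma and two propositions, and the saving has two sources.
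On the algebraic side, we substitute the population decomposition of $\mX$ into the hat matrix $\mX\mM$.
The resulting identity shows that a single number measures the whole cost of estimating the components,
and the same identity bounds that number. No rotation is needed.
On the probabilistic side, every quantity that remains is read off a sample covariance matrix,
so one concentration inequality suffices.
We obtain it from blocking and a Taylor expansion,
using the observation that the assumptions of BGW make the summands uncorrelated.

Our argument draws on three lines of earlier work.
The first is the analysis of estimated factors, including \citet{BaiNg2002} and
the simplified asymptotic theory of \citet{BaiNg2023}.
From BGW themselves we take the population decomposition,
the comparison of two projectors of equal rank,
and the insight that the error is driven by the sample covariance between
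the common and idiosyncratic parts.
The second is the perturbation theory of singular subspaces.
Inequality \eqref{eq:rho} below is a close relative of the one-sided bounds of
\citet{FierroBunch} and \citet{CaiZhang},
and \citet{FierroHansen} apply bounds of this kind to truncated least squares.
The third is concentration for dependent data.
We use the independent blocks of \citet{Yu}.
As in \citet{Ziemann}, we keep track of the variance of a block,
so that the block length enters only a second-order term.
The resulting bound has the shape of the Bernstein inequality of \citet{MPR} for bounded variables.

Other finite-sample analyses of PCR include \citet{Bing}, \citet{HuckerWahl}, \citet{Kim} and \citet{Zhao}.
Separating a deterministic risk bound from a concentration step is customary in that literature.
Those papers treat independent observations from a regression or latent factor model,
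and so do not cover the theorem considered here.

Section \ref{sec:asm} fixes notation and recalls the assumptions.
Section \ref{sec:result} states the theorem of BGW and a sharper version of it.
Section \ref{sec:proof} derives both from the lemma and the two propositions,
and Section \ref{sec:end} concludes.
These three statements are proved in the appendix.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.
Let $\bm\Sigma=\E(\bm X_t\bm X_t')$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$,
with $\lambda_K>0$ and the convention $\lambda_{p+1}=0$.
Split its spectral decomposition after the $K$-th eigenvalue as
$\bm\Sigma=\mV_K\bm\Lambda_K\mV_K'+\mV_R\bm\Lambda_R\mV_R'$, and set
\[
    \mB=\mV_K\bm\Lambda_K^{1/2},\qquad
    \mQ=\mI_p-\mV_K\mV_K',\qquad
    \bm P_t=\bm\Lambda_K^{-1/2}\mV_K'\bm X_t,\qquad
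    \bm u_t=\mQ\bm X_t.
\]
Let $\mP$ and $\mU$ have rows $\bm P_t'/\sqrt T$ and $\bm u_t'/\sqrt T$. Then
\begin{equation}\label{eq:decomp}
    \mX=\mP\mB'+\mU, \qquad \mU=\mX\mQ=\mU\mQ.
\end{equation}
Fix a vector $\bm\theta^*$ that attains $R^*$, and put
$\varepsilon_t=Y_t-\bm X_t'\bm\theta^*$, $\bm\vartheta^*=\mB'\bm\theta^*$ and $\bm\gamma^*=\mQ\bm\theta^*$.
The definitions and the normal equations $\E(\bm X_tY_t)=\bm\Sigma\bm\theta^*$ give
\begin{equation}\label{eq:moments}
    \E(\bm P_t\bm P_t')=\mI_K,\quad
    \E(\bm P_t\bm u_t')=\mathbf 0,\quad
    \E(\bm P_tY_t)=\bm\vartheta^*,\quad
    \|\E(\bm u_t\bm u_t')\|=\lambda_{K+1}.
\end{equation}
In particular $\|\bm\vartheta^*\|^2\le\E(Y_t^2)$, by Bessel's inequality.
The approximation error is
\[
    A=(\bm\gamma^*)'\mV_R\bm\Lambda_R\mV_R'\bm\gamma^*=\|\bm\Lambda_R^{1/2}\mV_R'\bm\theta^*\|^2.
\]
Finally, let $\bm Z_t=\bm\Sigma^{-1/2}\bm X_t$,
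where the Moore--Penrose inverse is used if $\bm\Sigma$ is singular.

The following four assumptions are those of BGW.
Since $p$ and $K$ may grow, the law of the process may change with $T$.
The constants in Assumptions \ref{asm:dist}, \ref{asm:mix} and \ref{asm:dim},
and the exponent $\alpha$, do not.

\begin{asm}[Distribution]\label{asm:dist}
    For some $C_0,C_Z>0$, all $x>0$ and all unit vectors $\bm v$,
    both $\mathbb P(|Y_t|>x)$ and $\mathbb P(|\bm v'\bm Z_t|>x)$ are at most $C_0\exp(-C_Zx^2)$.
\end{asm}

The mixing coefficient $\beta(l)$ of the process is the total variation distance between
the joint law of its past up to time $t$ and its future from time $t+l$,
and the product of their two laws.

\begin{asm}[Dependence]\label{asm:mix}
    (i) For some $C_\beta>0$ and $r_\beta\ge1$, $\beta(l)\le\exp(-C_\beta l^{r_\beta})$ for all $l\ge1$.
    (ii) Given $\mathcal D_T$, the conditional means of
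    $\varepsilon_{T+1}\bm X_{T+1}$, $\varepsilon_{T+1}^2$ and $\bm X_{T+1}\bm X_{T+1}'$
    are $\bm 0$, $\E(\varepsilon_t^2)$ and $\bm\Sigma$, respectively.
\end{asm}

\begin{asm}[Eigenvalues]\label{asm:eigen}
    For some $1\le K\le p$, $\alpha\in(0,1]$ and $c_1\ge\cdots\ge c_p\ge0$ with $c_K>0$,
    the eigenvalue $\lambda_i$ equals $c_ip^\alpha$ if $i\le K$ and $c_i$ if $K<i\le p$.
\end{asm}

\begin{asm}[Dimensions]\label{asm:dim}
    The dimensions are $p=\lfloor C_pT^{r_p}\rfloor$ and $K=\lfloor C_KT^{r_K}\rfloor$,
    where $C_p\ge C_K\ge1$, $r_p\ge r_K\ge0$ and
    \[
        r_p<\frac{r_\beta}{1+(1-\alpha)r_\beta},\qquad
        r_K<\frac{r_\beta}{1+r_\beta},\qquad
        r_K+(1-\alpha)r_p<1.
    \]
\end{asm}

Beyond elementary linear algebra and probability, we use three standard facts.
\begin{itemize}
    \item[(F1)] Orthogonal projectors $\bm\Pi_1,\bm\Pi_2$ of equal rank satisfy
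    $\|\bm\Pi_2-\bm\Pi_1\|=\|(\mI-\bm\Pi_1)\bm\Pi_2\|$ \citep[Theorem 2.5.1]{GVL}.
    \item[(F2)] There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that
    $\|\mathbf S\|\le2\max_{\bm v\in\mathcal N}|\bm v'\mathbf S\bm v|$
    for every symmetric $d\times d$ matrix $\mathbf S$ \citep[Lemmas 5.2 and 5.4]{Vershynin}.
    \item[(F3)] Take $m$ blocks of consecutive observations, separated by gaps of at least $l$ periods.
    Replacing them by independent blocks with the same individual laws changes the probability
    of any event by at most $(m-1)\beta(l)$.
    This follows from the definition of $\beta(l)$ by detaching one block at a time \citep{Yu}.
\end{itemize}

\section{Performance of Empirical Risk Minimization}\label{sec:result}

The statement to be proved is the following.

\begin{thm}[BGW, Theorem 1]\label{thm:bgw}
    Let Assumptions \ref{asm:dist}--\ref{asm:dim} hold,
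    and write $q_T=(p+\log T)^{(r_\beta+1)/r_\beta}/T$.
    Given $\eta>0$, one can find $C_1,C_2>0$ such that, for all large $T$,
    with probability at least $1-T^{-\eta}$,
    \[
        R(\hth)-R^*\le 2A
        +C_1\big(1+q_T+\sqrt{q_T}\big)\frac{1}{p^{2\alpha-1}}\frac{K\log T}{T}
        +C_2\frac{K\log T}{T}.
    \]
\end{thm}

Our argument proves more.

\begin{thm}\label{thm:sharp}
    Let Assumptions \ref{asm:dist}--\ref{asm:eigen} hold, and let
    $p\le C_pT^{r_p}$ and $K\le C_KT^{r_K}$ with $r_p,r_K\ge0$, $(1-\alpha)r_p<1$ and $r_K<1$.
    Write $\omega_T=(p+\log T)(\log T)^2/T$.
    Given $\eta>0$, one can find $C>0$ such that, for all large $T$,
    with probability at least $1-T^{-\eta}$,
    \[
        R(\hth)-R^*\le 2A
        +C(1+\omega_T)\frac{p+\log T}{p^{2\alpha}\,T}
        +C\,\frac{K+\log T}{T}.
    \]
    Neither $C$ nor the threshold for $T$ depends on $c_1,\ldots,c_p$.
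\end{thm}

Two differences between the bounds deserve comment.
First, $K\log T$ becomes $K+\log T$ in the last term, which is therefore of order $K/T$ once $K\ge\log T$.
Second, the middle term loses the factor $K\log T$ altogether when $p\ge\log T$.
As a result, the estimation error can be of order $K/T$ even if $\alpha<1/2$ and $p$ grows.
For instance, Assumption \ref{asm:dim} allows $\alpha=1/4$, $r_p=1/2$ and $r_K=1/4$.
In this case Theorem \ref{thm:bgw} gives the rate $T^{-1/2}\log T$,
whereas Theorem \ref{thm:sharp} gives $T^{-3/4}$, which is the order of $K/T$.

\section{Proof of Main Result}\label{sec:proof}

Dividing $\bm X_t$ by $\sqrt{c_K}$ preserves the assumptions and leaves
$\bm Z_t$, $R(\hth)$, $R^*$ and $A$ unchanged.
We therefore take $c_K=1$ from now on. This gives
\begin{equation}\label{eq:scale}
    \lambda_K=p^\alpha,\qquad \lambda_{K+1}\le1,\qquad \lambda_{K+1}\le2^{-\alpha}p^\alpha,
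\end{equation}
where the last inequality holds because either $p\ge2$ or $\lambda_{K+1}=0$.
Below, $C$ denotes a constant that may change from line to line
and depends only on $\eta,C_0,C_Z,C_\beta,\alpha,C_p,C_K,r_p$ and $r_K$.

The first step bounds the excess risk in terms of a few sample moments.
Write $\bm e=\bm Y-\mP\bm\vartheta^*$ and $g=\lambda_K\lambda_{\min}(\mP'\mP)-\|\mU\|^2$.

\begin{lem}\label{lem:risk}
    Let Assumption \ref{asm:mix}(ii) hold.
    On the event where $\lambda_{\min}(\mP'\mP)\ge1/2$ and $g>0$, we have $\hat\lambda_K>0$ and
    \[
        R(\hth)-R^*\le 2A+8\|\mP'\bm e\|^2
        +32\big(\lambda_{K+1}+\|\mU\|^2\big)\frac{\|\mP'\mU\|^2\,\|\bm Y\|^2}{g^2}.
    \]
\end{lem}

The second step is a concentration inequality for sample covariance matrices.

\begin{prop}\label{prop:conc}
    Let Assumptions \ref{asm:dist} and \ref{asm:mix} hold, and let $\bm W_t=\mathbf L(Y_t,\bm Z_t')'$
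    for a nonrandom $d\times(p+1)$ matrix $\mathbf L$ with $\|\mathbf L\|\le1$.
    For every $\eta>0$ and $T\ge2$, with probability at least $1-6T^{-\eta}$,
    \[
        \left\|\frac1T\sum_{t=1}^T\bm W_t\bm W_t'-\E(\bm W_t\bm W_t')\right\|
        \le C\left(\sqrt{\frac{d+\log T}{T}}+\frac{(d+\log T)(\log T)^2}{T}\right).
    \]
\end{prop}

Applying it to subvectors of $(Y_t,\bm P_t',\bm u_t')'$ controls everything that appears in Lemma \ref{lem:risk}.

\begin{prop}\label{prop:moments}
    Under the conditions of Theorem \ref{thm:sharp}, for every $\eta>0$ and all large $T$,
    the following hold together with probability at least $1-T^{-\eta}$:
    \begin{gather*}
        \|\mP'\mP-\mI_K\|^2+\|\mP'\bm e\|^2\le C\,\frac{K+\log T}{T},
        \qquad
        \|\mP'\mU\|^2\le C\,\frac{p+\log T}{T},\\
        \|\mU\|^2\le\lambda_{K+1}+C(\sqrt{\omega_T}+\omega_T),
        \qquad
        \|\bm Y\|^2\le C.
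    \end{gather*}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
    The growth conditions give $(K+\log T)/T\to0$ and $\omega_T/p^\alpha\to0$.
    Hence also $\sqrt{\omega_T}/p^\alpha\le\sqrt{\omega_T/p^\alpha}\to0$.
    On the event of Proposition \ref{prop:moments} we thus have, by \eqref{eq:scale},
    \[
        \lambda_{\min}(\mP'\mP)\ge1-o(1),\qquad
        g\ge\big(1-2^{-\alpha}-o(1)\big)p^\alpha,\qquad
        \lambda_{K+1}+\|\mU\|^2\le C(1+\omega_T),
    \]
    where the $o(1)$ terms are nonrandom.
    Lemma \ref{lem:risk} therefore applies for large $T$.
    Substituting these bounds and those of Proposition \ref{prop:moments} into it gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bgw}]
    The inequality $r_K+(1-\alpha)r_p<1$ in Assumption \ref{asm:dim} shows that
    Theorem \ref{thm:sharp} applies.
    For $T\ge3$ we have $K+\log T\le2K\log T$ and $p+\log T\le2pK\log T$.
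    It remains to check that $\omega_T\le\max\{1,q_T\}$ for large $T$.
    If $p+\log T\ge(\log T)^{2r_\beta}$, then $\omega_T\le q_T$.
    Otherwise $\omega_T\le(\log T)^{2r_\beta+2}/T$, which is eventually below one.
\end{proof}

\section{Conclusions}\label{sec:end}

The oracle inequality of BGW follows from an identity for the hat matrix of PCR
and a single bound for sample covariance matrices.
The same argument sharpens both estimation terms, admits faster growth of $p$ and $K$,
and places no upper bound on the ratio $\lambda_1/\lambda_K$.
We have not revisited the lower bound of BGW or their extension to heavy tails.
Lemma \ref{lem:risk} requires only second moments, so it remains available in the latter setting.

\appendix

\section{Proofs}

\setcounter{equation}{0}
\renewcommand\theequation{\thesection.\arabic{equation}}

\subsection{Proof of Lemma \ref{lem:risk}}

For $\bm v$ in the span of $\mV_K$ we have
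$\|\mX\bm v\|^2=\|\mP\mB'\bm v\|^2\ge\lambda_K\lambda_{\min}(\mP'\mP)\|\bm v\|^2$.
By the min-max principle, $\hat\lambda_K-\|\mU\|^2\ge g>0$.

Let $\bm\Pi=\mP(\mP'\mP)^{-1}\mP'$ and $\hPi=\hP\hP'$.
Both are orthogonal projectors of rank $K$,
and $\|\bm\Pi\bm z\|^2\le2\|\mP'\bm z\|^2$ for every $\bm z\in\mathbb R^T$.
By \eqref{eq:pcr} we have $\hPi=\mX\mM$, so \eqref{eq:decomp} yields the identity
\begin{equation}\label{eq:key}
    \hPi=\mP\mB'\mM+\mU\mQ\mM.
\end{equation}
Put $\rho=\|\mQ\mM\|$.
Multiplying \eqref{eq:key} on the left by $\mI_T-\bm\Pi$ removes its first term, so (F1) gives
\begin{equation}\label{eq:proj}
    \|\hPi-\bm\Pi\|\le\|\mU\|\rho.
\end{equation}
On the other hand, $\mX'\hP=\hV\hL^{1/2}$ implies $\mM=\mX'\hP\hL^{-1}\hP'$,
and hence $\mQ\mM=\mU'\hP\hL^{-1}\hP'$.
Together with \eqref{eq:proj}, this shows that
$\hat\lambda_K\rho\le\|\mU'\hPi\|\le\|\mU'\bm\Pi\|+\|\mU\|^2\rho$. Therefore
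\begin{equation}\label{eq:rho}
    \rho\le\frac{\|\bm\Pi\mU\|}{g}\le\frac{\sqrt2\,\|\mP'\mU\|}{g}.
\end{equation}

Now apply \eqref{eq:key} to $\bm Y$ and subtract $\bm\Pi\bm Y=\mP\bm\vartheta^*+\bm\Pi\bm e$. We obtain
\[
    \mP(\mB'\hth-\bm\vartheta^*)=\bm\Pi\bm e+(\hPi-\bm\Pi-\mU\mQ\mM)\bm Y.
\]
By \eqref{eq:proj}, the right side has norm at most $\sqrt2\|\mP'\bm e\|+2\|\mU\|\rho\|\bm Y\|$.
Since $\lambda_{\min}(\mP'\mP)\ge1/2$,
\begin{equation}\label{eq:head}
    \|\mB'\hth-\bm\vartheta^*\|^2\le8\|\mP'\bm e\|^2+16\|\mU\|^2\rho^2\|\bm Y\|^2.
\end{equation}

Finally, the forecast error is $\varepsilon_{T+1}-(\hth-\bm\theta^*)'\bm X_{T+1}$.
Assumption \ref{asm:mix}(ii) and the bound $\|\mV_R'\hth\|=\|\mQ\mM\bm Y\|\le\rho\|\bm Y\|$ then give
\begin{align*}
    R(\hth)-R^*=(\hth-\bm\theta^*)'\bm\Sigma(\hth-\bm\theta^*)
    &=\|\mB'\hth-\bm\vartheta^*\|^2+\|\bm\Lambda_R^{1/2}\mV_R'(\hth-\bm\theta^*)\|^2\\
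    &\le\|\mB'\hth-\bm\vartheta^*\|^2+2\lambda_{K+1}\rho^2\|\bm Y\|^2+2A.
\end{align*}
Substituting \eqref{eq:head} and \eqref{eq:rho} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:conc}}

Let $l=\lceil(\eta+1)(\log T)/C_\beta\rceil$, so that $T\beta(l)\le T^{-\eta}$.
Cut $\{1,\ldots,T\}$ into consecutive blocks of length $l$, the last of which may be shorter.

\textbf{Step 1: one block.}
Integrating the tails in Assumption \ref{asm:dist} gives a constant $b>0$,
depending only on $C_0$ and $C_Z$,
such that $\E\exp((\bm v'\bm W_t)^2/b)\le2$ for every unit vector $\bm v$.
Fix such a $\bm v$ and let
\[
    \xi_t=\big((\bm v'\bm W_t)^2-\E(\bm v'\bm W_t)^2\big)/b.
\]
By Jensen's inequality $\E e^{|\xi_t|}\le4$, and hence $\E|\xi_t|^j\le4\,j!$ for all $j\ge1$.
As $(\bm v'\bm W_{T+1})^2$ is a quadratic form in $\varepsilon_{T+1}$ and $\bm X_{T+1}$,
Assumption \ref{asm:mix}(ii) gives $\E[\xi_{T+1}\mid\mathcal D_T]=0$.
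By stationarity, $\xi_1,\ldots,\xi_T$ are therefore uncorrelated.

Let $S$ be the sum of the $\xi_t$ over a block of length $n\le l$.
Then $\E S=0$ and $\E S^2\le8n$, while Minkowski's inequality gives $\E|S|^j\le4\,j!\,n^j$.
For $|s|\le1/(2l^2)$, expanding the exponential yields
\begin{equation}\label{eq:mgf}
    \E e^{sS}\le1+4s^2n+4\sum_{j\ge3}(|s|n)^j\le1+4s^2n+8|s|^3n^3\le e^{8s^2n}.
\end{equation}

\textbf{Step 2: independent blocks.}
Let $I$ be the union of the odd-numbered blocks,
and suppose for the moment that these blocks are independent.
Take $x=d\log9+\eta\log T$ and $s=\min\{\sqrt{x/T},\,1/(2l^2)\}$.
By \eqref{eq:mgf} and Markov's inequality, outside an event of probability at most $2e^{-x}$,
\[
    \Big|\sum_{t\in I}\xi_t\Big|\le8sT+\frac xs\le9\sqrt{xT}+2l^2x.
\]
A union bound over the set $\mathcal N$ of (F2) shows that
\begin{equation}\label{eq:odd}
    \Big\|\sum_{t\in I}\big(\bm W_t\bm W_t'-\E(\bm W_t\bm W_t')\big)\Big\|
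    \le2b\big(9\sqrt{xT}+2l^2x\big)
\end{equation}
fails with probability at most $2\cdot9^de^{-x}=2T^{-\eta}$.

\textbf{Step 3: the actual process.}
By (F3), applied to the single event \eqref{eq:odd}, the failure probability for the actual process
is at most $2T^{-\eta}+T\beta(l)\le3T^{-\eta}$.
The same holds for the even-numbered blocks.
Add the two bounds, divide by $T$ and use $l\le C\log T$. \qed

\subsection{Proof of Proposition \ref{prop:moments}}

Almost surely, $\bm P_t=\mV_K'\bm Z_t$ and $\bm u_t=\mV_R\bm\Lambda_R^{1/2}\mV_R'\bm Z_t$.
Since $\mV_K'\mV_R=\mathbf 0$ and $\lambda_{K+1}\le1$,
every subvector of $(Y_t,\bm P_t',\bm u_t')'$ has the form required by Proposition \ref{prop:conc}.

Let $k=K+\lceil\log T\rceil$, and split the coordinates of $\bm u_t$ into
$\lceil p/k\rceil$ groups $J$ of size at most $k$.
Denote the corresponding subvectors of $\bm u_t$ by $\bm u_{J,t}$,
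and the corresponding columns of $\mU$ by $\mU_J$.
Apply Proposition \ref{prop:conc}, with $\eta+r_p+1$ in place of $\eta$,
to $\bm u_t$ and to each vector $(Y_t,\bm P_t',\bm u_{J,t}')'$.
The total failure probability is at most $6(p+1)T^{-\eta-r_p-1}\le T^{-\eta}$ for large $T$.

In view of \eqref{eq:moments}, the application to $\bm u_t$ gives the bound on $\|\mU\|^2$.
In the other applications $d\le2k$, and $k(\log T)^4/T\to0$ because $r_K<1$,
so each deviation matrix has norm at most $C\sqrt{k/T}$.
The same is then true of their submatrices, which by \eqref{eq:moments} include
\[
    \|\bm Y\|^2-\E(Y_t^2),\qquad \mP'\mP-\mI_K,\qquad \mP'\bm Y-\bm\vartheta^*,\qquad \mP'\mU_J.
\]
As $\|\bm\vartheta^*\|^2\le\E(Y_t^2)\le C$, this gives the bounds on $\|\bm Y\|^2$, on $\mP'\mP-\mI_K$,
and on $\mP'\bm e=(\mP'\bm Y-\bm\vartheta^*)-(\mP'\mP-\mI_K)\bm\vartheta^*$.
Lastly, since $K\le p$,
\[
    \|\mP'\mU\|^2=\Big\|\sum_J\mP'\mU_J\mU_J'\mP\Big\|
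    \le\sum_J\|\mP'\mU_J\|^2
    \le C\Big\lceil\frac pk\Big\rceil\frac kT
    \le C\,\frac{p+\log T}{T}.
\]
This proves the proposition. \qed

\end{document}
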